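# Approximating Minmax Clique with an NP Oracle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minmax Clique is a standard optimization problem at the second level of the polynomial hierarchy (PH), and a leading example for Answer Set Programming with Quantifiers. Its natural encoding uses two quantifiers. We ask how much accuracy is lost when only an ordinary solver, that is, an NP oracle, is available. To our knowledge, the only earlier lower bound was an unspecified constant. We give a randomized polynomial-time algorithm with an NP oracle that has approximation ratio $O(n^{1/3}\log^5 n)$ on graphs with $n$ vertices. Unless PH collapses, no such algorithm has ratio $n^{1/4-\varepsilon}$. Under the same assumption we obtain two tight exponents. In terms of the size of the subgraphs being compared, the optimal exponent is $1$, a second-level counterpart of Håstad's theorem on Clique. If the minimizing choice is subject to hard constraints, the optimal exponent of $n$ is $1/2$. The exact exponent of $n$ for the unconstrained problem remains open.

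## 1 Introduction

Answer set programming (ASP) is a declarative formalism for search and optimization. Optimal answer sets of ground normal programs with weak constraints can be computed with polynomially many calls to an NP oracle (Buccafurri et al. 2000). To reach harder problems, Amendola et al. (2019) introduced ASP with Quantifiers, ASP(Q). Mazzotta et al. (2024) then added weak constraints to it, so that quantifiers range over optimal answer sets.

The first modeling example of both papers is the Minmax Clique problem of Ko and Lin (1995). One has to select a set of vertices from each of several lists, so that the union of the selected sets has the smallest possible clique number. The encoding of Mazzotta et al. uses one quantifier for the selection and another for a maximum clique. The decision problem is $\Pi_2^p$-complete, so an exact solution needs both quantifiers unless PH collapses. Accordingly, solvers for such programs call an ordinary solver repeatedly, with no polynomial bound on the number of calls (Cuteri et al. 2026).

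However, completeness does not say how good a solution can be found with polynomially many calls. The NP-hardness of approximating Clique does not answer this either, since an ordinary solver computes clique numbers exactly. The only lower bound we know is that of Ko and Lin, who proved $\Pi_2^p$-hardness of approximation within some constant factor.

In this paper we show that giving up the second quantifier costs a polynomial factor. Let $n$ be the number of vertices, and let $n_{\max}$ be the largest number of vertices in a selection. We prove the following for randomized polynomial-time algorithms with an NP oracle. The lower bounds hold for every $\varepsilon>0$ and assume that PH does not collapse.

1. Ratio $O(n^{1/3}\log^5 n)$ is achievable, and ratio $n^{1/4-\varepsilon}$ is not (Theorem 1 and Corollary 3.1).
2. Ratio $n_{\max}$ is trivial, and ratio $n_{\max}^{1-\varepsilon}$ is not achievable (Corollary 3.1).
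3. If the selection must be an answer set of a given ground normal program, then ratio $2\sqrt n$ is achievable, and ratio $n^{1/2-\varepsilon}$ is not (Theorem 4).

Thus hard constraints under the first quantifier make approximation strictly harder, although they leave the complexity of the exact problem unchanged. We do not close the gap between $1/4$ and $1/3$.

The algorithm rounds a linear relaxation by first removing strong correlations and then choosing independently. The lower bounds rest on an encoding of trees into cliques that uses very few vertices per leaf (Theorem 2).

## 2 Minmax Clique and NP oracles

We now recall the problem and the tools used later.

*The problem.* An instance consists of a graph $G=\langle V,E_G\rangle$ with $n\ge2$ vertices, finite sets $I$ and $J$, and a partition of $V$ into nonempty *parts* $A_{i,j}$, for $i\in I$ and $j\in J$. A pair $p=(i,j)$ is an *option* of the *index* $i$. For $f\colon I\to J$, let $G_f$ be the subgraph induced by $\bigcup_i A_{i,f(i)}$, and let $\mathit{val}(f)$ be its clique number. We write
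$$\mathit{opt}=\min_f \mathit{val}(f),\qquad n_{\max}=\max_f|V(G_f)|.$$

*Oracle algorithms.* An *oracle algorithm* is a randomized polynomial-time algorithm with an NP oracle. It has *ratio* $\rho$ if, with probability at least $2/3$, it outputs $f$ with $\mathit{val}(f)\le\rho\cdot\mathit{opt}$. The value $\mathit{val}(f)$ can be computed with the oracle, so repetition reduces the error. We allow uniform sampling from finite sets, which coin tosses simulate with exponentially small error.

If an oracle algorithm decides a $\Pi_2^p$-complete problem with bounded error, then $\Pi_2^p\subseteq\Sigma_2^p/\mathit{poly}$, and PH collapses (Yap 1983).

*Tools.* We use PCPs of proximity (Ben-Sasson et al. 2006; Dinur 2007) in the following form.

**Proposition 1 (PCPs of proximity).** For every $\delta\in(0,1/2]$ there are an integer $r$ and a polynomial-time algorithm with the following property. Given a nondeterministic circuit accepting $W\subseteq\{0,1\}^\ell$, it outputs a nonempty list of Boolean constraints of arity $r$, over $\ell$ input variables and some auxiliary variables, such that:

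(i) every word of $W$ extends to an assignment satisfying all constraints;

(ii) if an assignment satisfies more than half of the constraints, its input part is within relative Hamming distance $\delta$ of $W$.

The usual statement concerns deterministic circuits. The nondeterministic case follows by repeating the input variables until they outnumber the witness variables.

The next two lemmas are also known, in slightly different forms, and we prove them in Appendix A. The first comes from the work of Dinur and Safra (2005) and Dinur and Friedgut (2009). A family of sets is *intersecting* if any two members, equal or not, intersect. Let $\mu_p$ be the distribution on subsets that includes each element independently with probability $p$.

**Lemma 1 (Cores).** For every $\eta\in(0,1)$ there is $k_0\ge1$ such that every upward closed intersecting family $\mathcal F$ on a finite set has a *core*: a set $B$ with $|B|\le k_0$ and $\Pr_{R\sim\mu_{1/3}}[R\setminus B\in\mathcal F]\le\eta$.

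The second describes the codes of Parvaresh and Vardy (2005), as analyzed by Guruswami et al. (2009).

**Lemma 2 (Codes).** Fix an integer $c\ge2$. Let $\mathbb F$ be a field whose size $L$ is a power of two, and let $1\le m\le L$. To each $x\in\{0,1\}^m$ one can associate the graph $E(x)\subseteq\mathbb F^c$ of a function $\mathbb F\to\mathbb F^{c-1}$, computable in time $L^{O(c)}$, such that:

(i) $|E(x)\cap E(x')|<m$ whenever $x\ne x'$;

(ii) given $1\le t\le L^c$ and $T\subseteq\mathbb F^c$ with $|T|\le t$, all $x$ with $|E(x)\cap T|>cm\,t^{1/c}$ can be listed in time $L^{O(c)}$.

## 3 Approximating with an NP oracle

In this section we describe a linear relaxation and a procedure that rounds it.

**Definition 1 (Relaxation).** For an integer $k\ge1$, the system $\mathit{LP}_k$ has a variable $y_{pp'}=y_{p'p}\ge0$ for each pair of options. We write $x_p=y_{pp}$, and a vertex in a subscript stands for the option whose part contains it. The constraints are
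$$\sum_{p'\text{ of }i}x_{p'}=1,\qquad \sum_{p'\text{ of }i}y_{pp'}=x_p, \tag{1}$$
$$\sum_{v\in Q}y_{pv}\le k\,x_p, \tag{2}$$
$$\frac1D\sum_{v\in C}x_v-\frac1{D^2}\sum_{\substack{\{u,v\}\subseteq C,\ u\neq v\\ \text{nonadjacent}}}y_{uv}\le k, \tag{3}$$
for all indices $i$, options $p$, cliques $Q$, sets $C\subseteq V$ and integers $1\le D\le 2n$.

Intuitively, $y_{pp'}$ is the probability that both options are selected. By (1), $y_{pp'}=0$ for distinct options of the same index.

**Example 3.1 (Role of the last constraint).** Let $|I|=|J|=\sqrt n$, let all parts be singletons, and join two vertices when their indices differ. Every $f$ has value $\sqrt n$, yet the uniform vector $x$ gives each clique weight at most $1$. Constraint (3) with $C=V$ and $D=1$ detects the true value, because $y$ vanishes on nonadjacent pairs.

**Lemma 3 (Solving the relaxation).** The system $\mathit{LP}_{\mathit{opt}}$ is feasible. The least $k$ for which $\mathit{LP}_k$ is feasible, and a solution for it, can be computed in deterministic polynomial time with an NP oracle.

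*Proof.* Take an optimal $f$. Let $y_{pp'}$ be $1$ if $f$ selects both options, and $0$ otherwise. Constraints (1) and (2) are immediate.

For (3), keep each vertex of $C\cap V(G_f)$ independently with probability $1/D$, and delete one vertex from each nonadjacent pair that was kept. What remains is a clique of $G_f$, and its expected size is at least the left side of (3).

Each constraint has polynomial bit length, and a violated one can be found with an NP oracle. So the ellipsoid method applies (Grötschel et al. 1988). ∎

*The rounding procedure.* Fix this $k$ and a solution. Put $g=n^{1/3}$ and $\lambda=\lfloor\log_2n\rfloor+2$. An option $p$ with $x_p>1/(2n)$ has *type* $(q,s)$, where $q$ and $s$ are the powers of two with
$$\frac1{2q}<x_p\le\frac1q,\qquad \frac s2<|A_p|\le s.$$
There are at most $\lambda^2$ types, and the options of an index that have no type have total weight at most $1/2$. So each index has a type whose options have total weight at least $1/(2\lambda^2)$. Assign the index to one such type, and call its options of that type *eligible*. There are at least $q/(2\lambda^2)$ of them.

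We treat each type $(q,s)$ separately. Put $\theta=g/(qs)$. An eligible option $p$ *pins* an index $i$ if $y_{pp'}\ge\theta x_p$ for some option $p'$ of $i$. The indices of the type are decided in two phases.

1. While some eligible option $p$ pins at least $g$ undecided indices, decide each of them by selecting an option $p'$ with $y_{pp'}\ge\theta x_p$.
2. For each remaining index, independently select a uniformly random eligible option.

**Lemma 4 (First phase).** The parts selected in the first phase induce no clique larger than $4\lambda^2kg$.

*Proof.* Suppose that $N$ indices have the type. Counting the vertices of their eligible options gives $Nqs\le4\lambda^2n$. There are at most $N/g$ rounds. By (2), the parts selected in one round induce no clique larger than $k/\theta$. The total is at most $kNqs/g^2\le4\lambda^2kg$. ∎

Let $\mathcal P$ be the set of eligible options of the indices left for the second phase. Each of them pins fewer than $g$ of these indices.

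**Lemma 5 (Many non-edges).** Take $a$ distinct options of $\mathcal P$, and a clique of size $\sigma$ in the part of each. Let $C'$ be the union of these cliques. If $a\sigma\ge32kgq$, then some vertex of $C'$ is nonadjacent to at least $a\sigma s/(64kg)$ other vertices of $C'$.

*Proof.* Let $\Delta$ be the largest number of such non-neighbors. Mark each remaining index independently with probability $\pi=1/(2g)$. Keep each of the $a$ options whose index is marked and which pins no other marked index. Each option is kept with probability at least $\pi/2$. Let $C$ consist of the vertices of $C'$ in kept options.

Consider distinct nonadjacent $u,v\in C'$. They belong to different options. If these have the same index, then $y_{uv}=0$. Otherwise both vertices lie in $C$ with probability at most $\pi^2$, and this can happen only if $y_{uv}<\theta x_u\le\theta/q$. Taking expectations in (3) gives
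$$k\ \ge\ \frac{a\sigma\pi}{4qD}-\frac{a\sigma\Delta\pi^2\theta}{2qD^2}\ =\ \frac{a\sigma}{8gqD}\Bigl(1-\frac{\Delta}{qsD}\Bigr).$$
Choose $D=\lfloor2\Delta/(qs)\rfloor+1\le 2n$. Then
$$a\sigma\le16kgqD\le16kgq+32kg\Delta/s.$$
Since $16kgq\le a\sigma/2$, the claim follows. ∎

The next proof uses the container procedure of Kleitman and Winston (1982). It covers all cliques by a small number of sets, each of which involves few options.

**Lemma 6 (Second phase).** With probability at least $1-\lambda2^{-320\lambda^2}$, the parts selected in the second phase induce no clique larger than $768\lambda^3kg$.

*Proof.* Let $\sigma$ be a power of two such that some $A_p$, $p\in\mathcal P$, contains a clique of size $\sigma$. There are at most $\lambda$ such values, and $\sigma\le k$ by (2). Put $b=kg/\sigma\ge1$.

Call a nonempty clique in $\bigcup_{p\in\mathcal P}A_p$ *regular* if it meets each part in $0$ or $\sigma$ vertices. An option $p\in\mathcal P$ is *alive* in a set $C$ if $A_p\cap C$ contains a clique of size $\sigma$. Fix an order on $V$. Given a regular clique $Q$, start from $C=\bigcup_{p\in\mathcal P}A_p$ and repeat these steps.

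- Remove from $C$ the vertices of all options that are not alive. Let $a$ be the number of alive options, so that $|C|\le as$. If $a<32bq$, stop and call $C$ the *container* of $Q$.
- Let $u$ be the first vertex of $C$ that is nonadjacent to at least $|C|/(64b)$ other vertices of $C$. It exists by Lemma 5. If $u\notin Q$, remove $u$. If $u\in Q$, *record* $u$ and remove its non-neighbors.

The set $C$ shrinks in each round and always contains $Q$. Each recording multiplies $|C|$ by at most $1-1/(64b)$, so at most $64b\ln n$ vertices are recorded. The run can be replayed from the set of recorded vertices, since an examined vertex lies in $Q$ exactly when it is recorded. Hence there are at most $(n+1)^{64b\ln n}\le2^{64b\lambda^2}$ containers. They do not depend on the random selections.

Fix a container. Each option is selected with probability at most $2\lambda^2/q$. So the number $X$ of selected alive options is a sum of independent indicators, one per index, with mean at most $64b\lambda^2$. The Chernoff bound gives $\Pr[X\ge R]\le2^{-R}$ for $R\ge6\,\mathbb E X$. Therefore, except with probability $2^{-320\lambda^2}$, we have $X<384b\lambda^2$ for every container.

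Suppose that this holds for all $\sigma$, and let $Q$ be any clique in the selected parts. Consider the options with $\sigma\le|Q\cap A_p|<2\sigma$. Keeping $\sigma$ vertices of $Q$ in each gives a regular clique, so there are fewer than $384b\lambda^2$ such options. They contribute at most $768\lambda^2kg$ vertices to $Q$. Summing over $\sigma$ proves the lemma. ∎

**Theorem 1 (Upper bound).** Minmax Clique has an oracle algorithm with ratio $O(n^{1/3}\log^5n)$. The value $\mathit{opt}$ can be approximated within the same factor in deterministic polynomial time with an NP oracle.

*Proof.* Sum Lemmas 4 and 6 over all types. With probability at least $2/3$, the procedure returns $f$ with $\mathit{val}(f)\le772\lambda^5n^{1/3}k$. By Lemma 3, $k\le\mathit{opt}$, and $k$ is computed deterministically. ∎

## 4 Encoding trees into cliques

In this section we develop the construction behind the lower bounds. It proceeds in three steps: tables that encode a single object, a test that compares the tables along a path, and a graph built from many such tests.

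*Tables.* The construction has constant parameters $a,\delta,t_0,\kappa$, with $\kappa>t_0$. Fix a polynomial-time binary code $\mathit{Enc}$ of relative distance at least $1/4$.

**Definition 2 (Table).** Let $O$ be a set of strings of equal length, called *objects*, given by a nondeterministic circuit. Apply Proposition 1 with parameter $\delta$ to $\mathit{Enc}(O)$.

- A *probe* $\pi$ is an $a$-tuple of input variables. We write $o[\pi]\in\{0,1\}^a$ for the restriction of $\mathit{Enc}(o)$ to $\pi$.
- A *question* consists of a constraint and a probe. It has $r+a$ *slots*, each holding a variable. An *answer* assigns bits to the slots so as to satisfy the constraint.
- The *table* of $O$ has one *entry* for each $\kappa$-tuple of questions. A *label* of an entry is a tuple of answers to its questions.

A table has polynomially many entries, each with boundedly many labels. Every $o\in O$ gives an *honest labeling*, obtained from an extension of $\mathit{Enc}(o)$ that satisfies all constraints. Distinct objects agree on a uniform probe with probability at most $(3/4)^a$.

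Let $\nu$ be the distribution of the variable in a uniform slot of a uniform question. A random *center* is a tuple $\mathbf v=(v_1,\dots,v_t)$, where $t$ is uniform in $\{0,\dots,t_0-1\}$ and the $v_s$ are independent samples from $\nu$.

To *draw an entry* for a center $\mathbf v$ and a probe $\pi$, choose a uniform sequence of $t+1$ distinct coordinates out of $\kappa$. In the $s$-th one, for $s\le t$, *plant* $v_s$: choose uniformly a pair of a question and one of its slots, among the pairs in which the slot holds $v_s$. In the last one, plant $\pi$ by choosing a uniform question with that probe. Fill the other coordinates with uniform questions.

For a label $\alpha$ of the drawn entry, $\mathit{key}(\alpha)\in\{0,1\}^t$ lists its bits in the $t$ chosen slots, and $\mathit{out}(\alpha)\in\{0,1\}^a$ lists its bits on the planted probe.

**Lemma 7 (Decoding).** For all $\tau\in(0,1)$ and $a\ge1$ there are $\delta,t_0,\kappa$ such that the following holds for every table. Each partial labeling $A$ determines lists $\mathcal L_A(\mathbf v)\subseteq O$ of size at most $1/\tau$. Choose a random center $\mathbf v$ and an independent uniform probe $\pi$, and draw entries $e,e'$ for them independently. Then, for every partial labeling $A'$, the probability that $A(e)$ and $A'(e')$ are defined and
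$$\mathit{key}(A(e))=\mathit{key}(A'(e')),\qquad \mathit{out}(A(e))\notin\{o[\pi]:o\in\mathcal L_A(\mathbf v)\}$$
is at most $2\tau$.

Intuitively, a label whose key is confirmed by a second entry reports on a genuine object from a short list. It will be important that the list size does not depend on $a$. The proof is in Appendix B.

*Testing a path.* A *claim* is a pair $(e,R)$, where $e$ is an entry and $R$ is a set of its labels. A labeling satisfies the claim if it labels $e$ with a member of $R$. A *pseudo-labeling* assigns to each entry $e$ an upward closed intersecting family $\mathcal F_e$, possibly empty, of sets of labels. The claim *holds* in it if $R\in\mathcal F_e$.

**Definition 3 (Path test).** The test has further constant parameters $H,D,F,F_0$. It is applied to $H$ tables, for sets $O_1,\dots,O_H$ of objects of the same length. It chooses a uniform probe $\pi$ and a uniform function $h_0\colon\{0,1\}^a\to[F_0]$. Then, independently for each table $u\in[H]$, it:

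- chooses a center $\mathbf v_u$ and a uniform function $h_u$ from keys to $[F]$;
- draws $D$ entries for $\mathbf v_u$ and $\pi$ independently;
- chooses, for each draw, an independent uniform coloring of its labels with three colors.

A *view* consists of a value $z_0\in[F_0]$, a value $z_u\in[F]$ for each table, and a color for each draw. For each draw $e$ from table $u$, the view makes the claim $(e,R)$, where $R$ consists of the labels $\alpha$ of the specified color with
$$h_0(\mathit{out}(\alpha))=z_0\quad\text{and}\quad h_u(\mathit{key}(\alpha))=z_u.$$

**Observation 1 (Completeness of the path test).** If all tables are labeled honestly from the same object $o\in O_1\cap\dots\cap O_H$, then every outcome of the test has a view whose claims are all satisfied.

The value $z_0$ is shared by all $H$ tables. It increases the number of views only once, but every change of object along the path requires a new collision of $h_0$.

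**Lemma 8 (Soundness of the path test).** For every $\gamma>0$ one can choose all parameters, and constants $\beta,\tau\in(0,1)$ and $k_1\ge1$, so that there are at most $\beta^{-\gamma H}$ views and the following holds. Each pseudo-labeling of the table of $O$ determines lists $\mathcal L(\mathbf v)\subseteq O$ of size at most $k_1$. Let $S\subseteq[H]$, and fix pseudo-labelings of the tables in $S$ whose lists satisfy
$$\Pr_{\mathbf v}\bigl[\mathcal L_u(\mathbf v)\cap O_{u'}\ne\emptyset\bigr]\le\tau\qquad\text{for all }u<u'\text{ in }S. \tag{4}$$
Then the probability that some view has all its claims on the tables in $S$ holding is at most $\beta^{|S|-\gamma H}$.

*Proof.* Choose the constants in the following order.

1. Take $\eta>0$ with $(3\eta)^\gamma\le1/5$, take $k_0$ from Lemma 1, and put $F=\lceil k_0/\eta\rceil$.
2. Take $D\ge2$ with $F3^D\le4^D$, and put $\beta=(3\eta)^D$.
3. Take $F_0$ with $Dk_0/F_0+(2\eta)^D\le\beta$.
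4. Take $H$ with $2F_04^{DH}\le5^{DH}$.
5. Take $\tau>0$ with $\tau(2HD^2k_0^2+H^2+1)\le\beta^H$, and put $k_1=k_0/\tau$.
6. Take $a$ with $(Hk_1)^2(3/4)^a\le\tau$, and take $\delta,t_0,\kappa$ from Lemma 7.

The number of views is $W=F_0(F3^D)^H$, and $2W\le5^{DH}\le\beta^{-\gamma H}$.

Given a pseudo-labeling, fix a core of each $\mathcal F_e$. Enumerate the cores by $k_0$ partial labelings $A$, and let $\mathcal L(\mathbf v)$ be the union of their lists $\mathcal L_A(\mathbf v)$.

For $u\in S$, call a core label of a draw from table $u$ *confirmed* if another draw from that table has a core label with the same key. Let $Y_u$ be the set of values $\mathit{out}(\alpha)$ of confirmed labels, so that $|Y_u|\le Dk_0$. The sets $Y_u$ are pairwise disjoint unless one of the following occurs.

- Some $Y_u$ is not contained in $\{o[\pi]:o\in\mathcal L_u(\mathbf v_u)\}$. By Lemma 7, this has probability at most $2\tau HD^2k_0^2$.
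- Two of the lists $\mathcal L_u(\mathbf v_u)$ meet. By (4), this has probability at most $H^2\tau$.
- Two distinct listed objects agree on $\pi$. Since $\pi$ is independent of the centers, this has probability at most $\tau$.

The total probability is at most $\beta^H$.

Now fix a probe, centers and draws for which the $Y_u$ are disjoint, and fix a view. The hash functions and colorings are still random. Call a draw $e$ *lucky* if its specified color class, with the core removed, belongs to $\mathcal F_e$. Draws are lucky independently, each with probability at most $\eta$.

Suppose that the claims on table $u$ hold. By upward closure, each draw is lucky or has a core label in its claimed set. If two draws have such labels with the same key, then $z_0\in h_0(Y_u)$. This event has probability at most $Dk_0/F_0$. Otherwise, the draws that are not lucky have core labels with pairwise distinct keys, all sent to $z_u$ by $h_u$. A union bound over the choices of lucky draws and core labels bounds the probability of this event by $(\eta+k_0/F)^D\le(2\eta)^D$.

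The union of these two events has probability at most $\beta$. It depends only on $h_0|_{Y_u}$, on $h_u$, and on the colorings for table $u$. These data are independent for different $u\in S$. Summing over all views, the probability in the statement is at most
$$W\beta^{|S|}+\beta^H\le2W\beta^{|S|}\le\beta^{|S|-\gamma H}.\qquad∎$$

*The graph.* We regard $U^d$ as the set of leaves of a tree whose nodes are the words over $U$ of length at most $d$.

**Definition 4 (Admissible sets).** Let $\mathcal A_1,\dots,\mathcal A_d$ be families of subsets of $U$. A set $\mathcal T\subseteq U^d$ is *admissible* for them if, for every $l\in[d]$ and every prefix $u$ of length $l-1$ of a word in $\mathcal T$, the set
$$\{z\in U: uz\text{ is a prefix of a word in }\mathcal T\}$$
belongs to $\mathcal A_l$.

**Theorem 2 (Trees into cliques).** For all $\varepsilon\in(0,1]$ and $c\ge1$ there are an integer $d$ and a randomized algorithm, running in time polynomial in $L$, with the following property for all sufficiently large $L$. Its input is a set $U$ with $|U|\le L^c$ and families $\mathcal A_1,\dots,\mathcal A_d$, given by nondeterministic circuits of size at most $L^c$. It outputs a graph partitioned into sets $A_p$, $p\in U^d$, with $1\le|A_p|\le L^{\varepsilon d}$, such that:

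(a) for every admissible $\mathcal T$, some clique meets all $A_p$ with $p\in\mathcal T$;

(b) for every fixed $E\subseteq U$ with $|E|\le L$, and all $b_1,\dots,b_d\ge1$ such that $|T\cap E|\le b_l$ whenever $T\in\mathcal A_l$, with probability at least $1-2^{-L}$ every clique in $\bigcup_{p\in E^d}A_p$ has size at most $L^{2\varepsilon d}\,b_1\cdots b_d$.

*Proof.* (Construction) Apply Lemma 8 with $\gamma=\varepsilon^2/4$. Let $d=HK$, where the constant $K$ is chosen below. Divide the depths $1,\dots,d$ into $K$ consecutive *layers* of $H$ depths each.

Write a node $u$ other than the root as $u=u_0u_1$, where $|u_0|=\sigma H$ for an integer $\sigma$, and $1\le|u_1|\le H$. Let $O_u$ consist of the characteristic vectors of those subsets of $U^H$ that are admissible for $\mathcal A_{\sigma H+1},\dots,\mathcal A_{\sigma H+H}$ and contain a word with prefix $u_1$. Give $u$ its own copy of the table of $O_u$.

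A pseudo-labeling of one table can be described by $\Lambda=L^{c_1}$ bits. The integer $c_1$ depends on $\varepsilon$ and $c$, but not on $K$. Choose $K$ so that $\varepsilon d\ge c_1+2$.

Let $\rho$ be the least integer with $\beta^\rho\le L^{-2/\varepsilon}$. For large $L$ we have $\beta^\rho\ge L^{-4/\varepsilon}$. For each leaf $p$ and each layer, sample $\rho$ path tests on the tables of the $H$ prefixes of $p$ in that layer. All samples are independent.

A vertex of $A_p$ is a choice of one view for each of these $\rho K$ tests, and it makes all the claims of those views. Thus $|A_p|\le\beta^{-\gamma\rho d}\le L^{\varepsilon d}$. Two vertices are adjacent if they belong to different leaves and, for every entry, the sets claimed for it by the two vertices together form an intersecting family.

(Completeness) Let $\mathcal T$ be admissible. For each nonempty prefix $u=u_0u_1$ of a word of $\mathcal T$, label the table of $u$ honestly from the object
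$$\{w\in U^H:u_0w\text{ is a prefix of a word in }\mathcal T\}.$$
This object belongs to $O_u$ and depends only on $u_0$. By Observation 1, every $A_p$ with $p\in\mathcal T$ has a vertex whose claims are all satisfied. These vertices are pairwise adjacent.

(Soundness) From now on we consider only words over $E$. Fix pseudo-labelings of their tables, with lists $\mathcal L_u$. Call a non-root node $u'$ *expected* if it has a proper ancestor $u$ in the same layer with
$$\Pr_{\mathbf v}[\mathcal L_u(\mathbf v)\cap O_{u'}\ne\emptyset]>\tau.$$
Otherwise call it *new*.

Consider the children of a node of depth $l-1$. An admissible object belongs to $O_{u'}$ for at most $b_l$ of these children $u'$. So, for a fixed ancestor $u$, the displayed probabilities sum to at most $k_1b_l$. It follows that at most $C_0b_l$ children are expected, where $C_0=Hk_1/\tau$.

Call a node *low* if fewer than $\varepsilon d$ of its nonempty prefixes, itself included, are new. A new node can be chosen among the children of its parent in at most $L$ ways. So each depth contains at most $(2C_0)^dL^{\varepsilon d}\prod_lb_l$ low nodes. Call a node *relevant* if its parent is low. The number of relevant nodes is at most
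$$Z=\Bigl\lceil dL(2C_0)^dL^{\varepsilon d}\prod_lb_l\Bigr\rceil .$$

A *strategy* is the set of relevant nodes together with their pseudo-labelings. Whether a node is low is determined by the pseudo-labelings of its proper ancestors, and all non-root ancestors of a relevant node are relevant. A strategy can therefore be recovered from the list of its pseudo-labelings in breadth-first order. Hence there are at most $2^{\Lambda Z}$ strategies. Their definition does not involve the sampled tests.

Fix a strategy and a leaf $p$ that is not low. Say that $p$ *passes* if some vertex of $A_p$ has all its claims on relevant tables holding. The first prefix of $p$ that is not low is relevant. So $p$ has at least $\varepsilon d$ prefixes that are both new and relevant, and within each layer these satisfy (4). By Lemma 8, $p$ passes with probability at most
$$\beta^{\rho(\varepsilon d-\gamma d)}\le L^{-2d}L^{\varepsilon d}\le L^{-d}.$$

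There are at most $L^d$ leaves, and they pass independently. The probability that $R$ or more pass is thus at most $1/R!\le2^{1-R}$. Take $R=\Lambda Z+L+1$. With probability at least $1-2^{-L}$, fewer than $R$ leaves pass under every strategy.

Assume this, and consider a clique in $\bigcup_{p\in E^d}A_p$ with at least two vertices. For each entry, take the upward closure of the sets claimed for it by the clique. This gives pseudo-labelings in which all claims of the clique hold. The clique has at most one vertex for each leaf, and each leaf that it uses is low or passes. For large $L$, its size is therefore at most
$$Z+\Lambda Z+L\ \le\ L^{c_1+2+\varepsilon d}\prod_lb_l\ \le\ L^{2\varepsilon d}\prod_lb_l.\qquad∎$$

## 5 Hardness of approximation

We now reduce from the $\Pi_2^p$-complete problem of deciding whether a formula $\Phi=\forall x\exists y\,\varphi(x,y)$ is true. Each assignment $x$ is encoded by a selection $f_x$. When $\Phi$ is true, selections that encode no assignment must also contain large cliques, and list decoding provides these.

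**Theorem 3 (Lower bound).** For every integer $c\ge2$ and every $\varepsilon>0$, there is a randomized polynomial-time reduction that maps $\Phi$ to an instance of Minmax Clique with $|I|=N$, $|J|=N^{c-1}$ and parts of size at most $N^\varepsilon$, for some $N\ge|\varphi|$, such that:

(i) if $\Phi$ is true, then $\mathit{opt}\ge N^{1-\varepsilon}$;

(ii) if $\Phi$ is false, then $\mathit{opt}\le N^{1/c+\varepsilon}$ with probability at least $9/10$.

*Proof.* It suffices to prove the statement with $4\varepsilon$ in place of $\varepsilon$, for $\varepsilon\le1$.

(Construction) Let $x$ have $m\ge1$ bits. Choose a sufficiently large power of two $L$, polynomial in $|\varphi|$, with $L^\varepsilon\ge c|\varphi|$ and $L^\varepsilon\ge B:=c\log_2L+1$. Let $U=\mathbb F^c$ and $E(x)$ be as in Lemma 2.

For each of the $B$ powers of two $t\le L^c$, let $\mathcal A(t)$ consist of the sets $T\subseteq U$ such that $|T|\le t$ and
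$$\exists y\,\varphi(x,y)\ \text{ holds for every }x\text{ with }|E(x)\cap T|>cm\,t^{1/c}.$$
By Lemma 2(ii), this family has a nondeterministic circuit of size $L^{O(c)}$, which lists these $x$ and guesses a witness for each. Take $d$ from Theorem 2 for this circuit size, and put $N=L^d$.

Let $I=\mathbb F^d$ and $J=(\mathbb F^{c-1})^d$, and identify options with words of $U^d$ coordinate by coordinate. Then $E(x)^d$ is the set of options selected by a function $f_x\colon I\to J$.

A *profile* is a tuple $(t_1,\dots,t_d)$ of powers of two, each at most $L^c$, with $\prod_lt_l\le2^dN$. There are at most $B^d\le N^\varepsilon$ profiles. For each, apply Theorem 2 to $\mathcal A(t_1),\dots,\mathcal A(t_d)$. Let $G$ be the disjoint union of the resulting graphs, and let the part of option $p$ be the union of their sets $A_p$. Parts have size at most $N^{2\varepsilon}$.

(True formulas) If $\Phi$ is true, then $\mathcal A(t)$ contains every set of size at most $t$. Let $f$ be arbitrary, and consider the tree of prefixes of its $N$ options.

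For $l=d,d-1,\dots,1$, classify the nodes of depth $l-1$ by the power of two $t$ such that their number of children lies in $(t/2,t]$. Let $t_l$ be a class with the most leaves below it. Discard the leaves below the other classes, together with all nodes left without leaves. This step does not change the number of children of any surviving node of depth at least $l-1$.

At least $N/B^d\ge N^{1-\varepsilon}$ leaves survive. Their number lies between $\prod_l(t_l/2)$ and $N$, so $(t_1,\dots,t_d)$ is a profile. The surviving set is admissible for this profile. Theorem 2(a) gives $\mathit{val}(f)\ge N^{1-\varepsilon}$.

(False formulas) Fix $x$ such that no $y$ satisfies $\varphi(x,y)$. Every $T\in\mathcal A(t)$ satisfies $|T\cap E(x)|\le L^\varepsilon t^{1/c}$. Apply Theorem 2(b) with $E=E(x)$ to each profile. With probability at least $1-B^d2^{-L}\ge9/10$,
$$\mathit{val}(f_x)\le N^{2\varepsilon}\cdot N^\varepsilon(2^dN)^{1/c}\le N^{1/c+4\varepsilon}.\qquad∎$$

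**Corollary 3.1 (Inapproximability).** Let $\varepsilon>0$. Unless PH collapses, no oracle algorithm for Minmax Clique has ratio $n^{1/4-\varepsilon}$, and none has ratio $n_{\max}^{1-\varepsilon}$.

*Proof.* Apply Theorem 3 with a small $\varepsilon'$. The two cases differ by a factor of $N^{1-1/c-2\varepsilon'}$, while $n\le N^{c+\varepsilon'}$ and $n_{\max}\le N^{1+\varepsilon'}$. Take $c=2$ for the first statement, and $c$ large for the second. In either case, an algorithm with the stated ratio would decide $\Phi$ with bounded error. ∎

The second exponent is optimal, since every $f$ satisfies $1\le\mathit{val}(f)\le n_{\max}$.

*Hard constraints on the selection.* In the ASP(Q) encoding, $f$ is guessed by a choice rule, and it is natural to add further rules to the subprogram that guesses it. In *Constrained Minmax Clique*, the input also contains a coherent ground normal program $P$. In each answer set of $P$, the true atoms $f(i,j)$ describe a function $I\to J$. The minimum is taken over these functions only.

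**Theorem 4 (Tight exponent with hard constraints).** Constrained Minmax Clique has a deterministic oracle algorithm with ratio $2\sqrt n$. Unless PH collapses, it has no oracle algorithm with ratio $n^{1/2-\varepsilon}$, for any $\varepsilon>0$.

*Proof.* (Algorithm) Using the oracle, remove cliques of size at least $\sqrt n$ from $G$ for as long as possible. This gives at most $\sqrt n$ cliques $Q_1,Q_2,\dots$, and the remaining graph has clique number less than $\sqrt n$. Let $e(f)$ be the largest of $1$ and the numbers $|Q_l\cap V(G_f)|$. Then
$$e(f)\le\mathit{val}(f)\le\sqrt n\,e(f)+\sqrt n\le2\sqrt n\,e(f).$$
Given the cliques, $e$ is computable in polynomial time. So it can be minimized over the answer sets of $P$ with an NP oracle.

(Hardness) Use the notation of the proof of Theorem 3, with $c=2$ and a small $\varepsilon'$. Apply Theorem 2 once, with every $\mathcal A_l$ equal to $\{E(x):\exists y\,\varphi(x,y)\}$. Let $P$ guess $x$ and compute $f_x$ by stratified rules that simulate a polynomial-size circuit. The graph has $n\le N^{2+\varepsilon'}$ vertices.

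If $\Phi$ is true, every $E(x)^d$ is admissible, and the optimum is at least $N$. Otherwise, fix $x$ with no witness. By Lemma 2(i), $E(x)$ meets each member of $\mathcal A_l$ in at most $m\le L^{\varepsilon'}$ points. Thus $\mathit{val}(f_x)\le N^{3\varepsilon'}$ with probability at least $1-2^{-L}$. For small $\varepsilon'$, the gap $N^{1-3\varepsilon'}$ exceeds $n^{1/2-\varepsilon}$. ∎

## 6 Related Work

The exact complexity of ASP(Q) with weak constraints was studied by Mazzotta et al. (2024), and Cuteri et al. (2026) completed the analysis for two quantifiers. Grüne and Wulf (2025) and Grüne et al. (2026) prove completeness in PH for many min-max problems, including clique interdiction. These results concern exact solutions.

Approximation of min-max problems was studied by Ko and Lin (1995), whose constant-factor bound is the closest earlier result. Umans (1999) proved polynomial $\Sigma_2^p$-inapproximability for several minimization problems on formulas. Mossel and Umans (2002) found a sharp threshold for the VC dimension. The use of dispersers and list-decodable codes to encode the first player's move comes from that line of work.

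Our graphs follow the reduction of Feige et al. (1996), and sharing a few free bits among many tables is an idea used by Håstad (1999). Lemma 7 uses the method of Feige and Kilian (2000), and is a local form of the decoding property of Moshkovitz and Raz (2010) and Dinur and Harsha (2013). The new step in Theorem 2 is to share one hash value among the tables on a path of the tree. A clique with many leaves in $E^d$ must change objects many times along most of its paths, and it pays for each change.

Constraints (1) and (2) are a lifting in the style of Sherali and Adams (1990). The first rounding phase is related to correlation rounding (Barak et al. 2011). The algorithm in Theorem 4 is a simple instance of square-root sketching of set functions (Badanidiyuru et al. 2012). Finally, the gap exponent $\frac1c(1-\frac1c)$ in Theorem 3 has the same form as the log-density exponent for Densest $k$-Subgraph (Bhaskara et al. 2010).

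## 7 Conclusion

We studied how well Minmax Clique can be approximated by polynomially many calls to an ordinary solver. Unless PH collapses, the optimal exponent of $n$ lies between $1/4$ and $1/3$. Under the same assumption, the optimal exponent of $n_{\max}$ is $1$, and the optimal exponent of $n$ with hard constraints is $1/2$. Future work includes closing the first gap and derandomizing the reduction of Theorem 2. It would also be interesting to use the relaxation of Section 3 as a source of lower bounds in ASP(Q) solvers.

## References

- Amendola, G., Ricca, F., and Truszczynski, M. 2019. Beyond NP: Quantifying over answer sets. *TPLP* 19.
- Badanidiyuru, A., Dobzinski, S., Fu, H., Kleinberg, R., Nisan, N., and Roughgarden, T. 2012. Sketching valuation functions. *SODA*.
- Barak, B., Raghavendra, P., and Steurer, D. 2011. Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
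- Ben-Sasson, E., Goldreich, O., Harsha, P., Sudan, M., and Vadhan, S. 2006. Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.* 36.
- Berlekamp, E. 1970. Factoring polynomials over large finite fields. *Math. Comp.* 24.
- Bhaskara, A., Charikar, M., Chlamtáč, E., Feige, U., and Vijayaraghavan, A. 2010. Detecting high log-densities. *STOC*.
- Buccafurri, F., Leone, N., and Rullo, P. 2000. Enhancing disjunctive Datalog by constraints. *IEEE TKDE* 12.
- Cuteri, A., Mazzotta, G., and Ricca, F. 2026. 2-ASP(Q) programs with weak constraints: Complexity and efficient implementation. arXiv:2605.27338.
- Dinur, I. 2007. The PCP theorem by gap amplification. *J. ACM* 54.
- Dinur, I. and Friedgut, E. 2009. Intersecting families are essentially contained in juntas. *Combin. Probab. Comput.* 18.
- Dinur, I. and Harsha, P. 2013. Composition of low-error 2-query PCPs using decodable PCPs. *SIAM J. Comput.* 42.
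- Dinur, I. and Safra, S. 2005. On the hardness of approximating minimum vertex cover. *Ann. Math.* 162.
- Feige, U., Goldwasser, S., Lovász, L., Safra, S., and Szegedy, M. 1996. Interactive proofs and the hardness of approximating cliques. *J. ACM* 43.
- Feige, U. and Kilian, J. 2000. Two-prover protocols: Low error at affordable rates. *SIAM J. Comput.* 30.
- Friedgut, E. 1998. Boolean functions with low average sensitivity depend on few coordinates. *Combinatorica* 18.
- Grötschel, M., Lovász, L., and Schrijver, A. 1988. *Geometric Algorithms and Combinatorial Optimization*. Springer.
- Grüne, C., Johannes, B., Orlin, J. B., and Wulf, L. 2026. Completeness in the polynomial hierarchy and PSPACE for many natural problems derived from NP. arXiv:2602.12350.
- Grüne, C. and Wulf, L. 2025. The complexity of blocking all solutions. arXiv:2502.05348.
- Guruswami, V., Umans, C., and Vadhan, S. 2009. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM* 56.
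- Håstad, J. 1999. Clique is hard to approximate within $n^{1-\varepsilon}$. *Acta Math.* 182.
- Kleitman, D. and Winston, K. 1982. On the number of graphs without 4-cycles. *Discrete Math.* 41.
- Ko, K.-I and Lin, C.-L. 1995. On the complexity of min-max optimization problems and their approximation. In *Minimax and Applications*. Kluwer.
- Mazzotta, G., Ricca, F., and Truszczynski, M. 2024. Quantifying over optimum answer sets. arXiv:2408.07697.
- Moshkovitz, D. and Raz, R. 2010. Two-query PCP with subconstant error. *J. ACM* 57.
- Mossel, E. and Umans, C. 2002. On the complexity of approximating the VC dimension. *JCSS* 65.
- Parvaresh, F. and Vardy, A. 2005. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. *FOCS*.
- Sherali, H. and Adams, W. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3.
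- Shoup, V. 1990. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.* 54.
- Umans, C. 1999. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*.
- Yap, C. 1983. Some consequences of non-uniform conditions on uniform classes. *Theoret. Comput. Sci.* 26.

## Appendix A Cores and codes

*Proof of Lemma 1.* We use Friedgut's (1998) junta theorem for biased measures, combined with Russo's formula as in Dinur and Safra (2005). It gives, for every $\eta$, a constant $k_0$ with the following property. Suppose that $\mathcal F$ is upward closed, $p\in[1/3,1/2]$, and $\frac{d}{dp}\mu_p(\mathcal F)\le6$. Then there are a set $B$ with $|B|\le k_0$ and a family $\mathcal G$, in which membership of $R$ depends only on $R\cap B$, such that $\mu_p(\mathcal F\triangle\mathcal G)\le\eta^2/2$.

A suitable $p$ exists by the mean value theorem. Suppose that the resulting $B$ is not a core. Then $\mu_p(\mathcal F)\ge\mu_{1/3}(\mathcal F)>\eta$, so $\mu_p(\mathcal G)>\eta/2$. For $R\sim\mu_p$, it follows that $\Pr[R\in\mathcal F\mid R\in\mathcal G]>1-\eta$. The event $R\cup B\in\mathcal F$ is implied by $R\in\mathcal F$ and is independent of $R\in\mathcal G$. So it has probability greater than $1-\eta$.

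Since $p+1/3\le1$, we can couple $R\sim\mu_p$ and $R'\sim\mu_{1/3}$ so that they are always disjoint. With positive probability, the disjoint sets $R\cup B$ and $R'\setminus B$ both belong to $\mathcal F$. This contradicts the assumption that $\mathcal F$ is intersecting. ∎

*Proof of Lemma 2.* Fix an irreducible polynomial $M\in\mathbb F[X]$ of degree $m$. Regard $x$ as a polynomial $P_0$ of degree less than $m$, and put $P_i=P_0^{L^i}\bmod M$. Define
$$E(x)=\{(z,P_0(z),\dots,P_{c-2}(z)):z\in\mathbb F\}.$$
Distinct polynomials $P_0$ agree on fewer than $m$ points, which gives (i).

For (ii), the list is empty if $t=L^c$, so assume $t<L^c$. There are more than $t$ monomials in $c$ variables whose individual degrees are at most $t^{1/c}$. By linear algebra, find a nonzero $Q(X,Y_0,\dots,Y_{c-2})$ with these degree bounds that vanishes on $T$.

The polynomial $Q(X,P_0,\dots,P_{c-2})$ has degree at most $cm\,t^{1/c}$. It is therefore zero for every $x$ to be listed. This remains true after dividing $Q$ by the largest power of $M(X)$ that divides it. Then $P_0$ is a root of
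$$Q(X,Z,Z^L,\dots,Z^{L^{c-2}}),$$
regarded as a polynomial in $Z$ over the field $\mathbb F[X]/(M)$. This polynomial has degree less than $L^{c-1}$. It is nonzero, because $M$ does not divide $Q$ and all individual degrees of $Q$ are less than $L$.

We compute its roots and test each of them. In characteristic two, irreducible polynomials and roots can be found in deterministic polynomial time (Shoup 1990; Berlekamp 1970). ∎

## Appendix B Decoding a table

*Proof of Lemma 7.* Fix a center $\mathbf v$ of length $t$. Let $P(b\mid\mathbf v)$ be the probability that $A$ is defined and has key $b$ on an entry in which only $\mathbf v$ is planted. Let $P(b\mid\mathbf v;q)$ be the same probability when the question $q$ is also placed in a further random coordinate. Define $P(b\mid\mathbf v;\pi)$ and $P(b\mid\mathbf v;v')$ similarly, for an additionally planted probe $\pi$ or variable $v'$.

(One more planted coordinate has little effect) Fix $b$, and fix the coordinates, questions and slots used to plant $\mathbf v$. The event that the key is $b$ depends on $\kappa-t$ independent questions. For each of their coordinates, consider the conditional probability of the event given that coordinate, minus its unconditional probability. These functions are orthogonal projections of the centered indicator of the event onto mutually orthogonal subspaces, so their squared norms sum to at most $1$. For a random coordinate, the mean absolute value is therefore at most $1/\sqrt{\kappa-t}$. Averaging and summing over $b$ gives
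$$\mathbb E_q\sum_b\bigl|P(b\mid\mathbf v;q)-P(b\mid\mathbf v)\bigr|\le\xi:=\frac{2^{t_0}}{\sqrt{\kappa-t_0}}. \tag{5}$$
By convexity, (5) also holds with a uniform probe $\pi$, or a variable $v'\sim\nu$, in place of the uniform question $q$.

(A popular key determines an assignment) Put $c_t=\mathbb E\sum_bP(b\mid\mathbf v)^2\in[0,1]$, where the expectation is over centers of length $t$. For given $\mathbf v,b,v'$, write $P_0=P(b0\mid\mathbf vv')$ and $P_1=P(b1\mid\mathbf vv')$. Since $P_0+P_1=P(b\mid\mathbf v;v')$, inequality (5) gives, for fixed $t$,
$$\mathbb E\sum_b2P_0P_1\le c_t-c_{t+1}+2\xi .$$
For random $t$ the differences telescope, and the bound becomes $1/t_0+2\xi$.

Call $b$ *popular* for $\mathbf v$ if $P(b\mid\mathbf v)\ge\tau$. There are at most $1/\tau$ popular keys. Using $2P_0P_1\ge(P_0+P_1)\min(P_0,P_1)$ and (5) again, we obtain
$$\mathbb E\sum_{b\text{ popular}}\min(P_0,P_1)\le\zeta:=\frac{1/t_0+3\xi}{\tau}. \tag{6}$$
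Define an assignment $g_{\mathbf v,b}$ by giving $v'$ a value $j\in\{0,1\}$ that maximizes $P_j$. Variables outside the support of $\nu$ receive arbitrary values.

Plant a random center and a uniform question $q$. Let $\mathcal E$ be the event that $A$ has a popular key $b$ and that its answer to $q$ differs from $g_{\mathbf v,b}$ in some slot. Choosing a uniform slot of $q$ is the same experiment as planting $v'\sim\nu$. Hence (6) gives $\Pr[\mathcal E]\le(r+a)\zeta$.

(The lists) Call a popular key $b$ *good* if $g_{\mathbf v,b}$ satisfies more than half of the constraints, and *bad* otherwise. For each good $b$, Proposition 1 provides $o_{\mathbf v,b}\in O$ whose encoding is within distance $\delta$ of the input part of $g_{\mathbf v,b}$. These objects form $\mathcal L_A(\mathbf v)$.

Let $w$ be the probability that $A$ has a bad key. If $g_{\mathbf v,b}$ violates the constraint of $q$, then every answer to $q$ differs from it. By (5), $\Pr[\mathcal E]\ge w/2-\xi$, and so $w\le2(r+a)\zeta+2\xi$.

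(Conclusion) In the experiment of the lemma, the question of $e$ that carries $\pi$ is uniform. The event in the statement implies one of the following.

- The two labels share a key that is not popular for $A$. Given $\mathbf v$ and $\pi$, the draws are independent. By (5), this has probability at most $\tau+\xi$.
- The key of $A(e)$ is bad. This has probability $w$.
- The event $\mathcal E$ occurs.
- The key $b$ is good, and $g_{\mathbf v,b}$ differs from $\mathit{Enc}(o_{\mathbf v,b})$ on $\pi$. By (5), this has probability at most $a\delta+\xi$.

The total is at most $\tau+a\delta+3(r+a)\zeta+4\xi$. Choose $\delta=\tau/(2a)$, which fixes $r$. Then choose $t_0$, and finally $\kappa$, large enough that $3(r+a)\zeta+4\xi\le\tau/2$. ∎
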